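# A sharp threshold on the number of clusters in low-rank finite mixture regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixtures of multivariate response regression models with few relevant predictors and low-rank regression matrices. We ask how many clusters may be present if the matrices, or merely their ranks, are to be learned from $n$ observations. As soon as rank two is allowed, the answer is $\ln n/\ln\ln n$, with sharp constant one. For rank one there is no limit. When the number of clusters is unrestricted and the noise variance is known, we also find the exact asymptotic minimax risk for the conditional density. It does not depend on the rank.

**Keywords:** Cayley–Bacharach theorem; Finite mixture regression; Low rank estimation; Minimax risk; Variable selection.

## 1. Introduction

In a mixture of multivariate response regression models, a subject from cluster $k\in\{1,\dots,K\}$ has predictors $X\in\mathbb R^p$ and responses $Y=\beta_kX+\varepsilon\in\mathbb R^q$. The cluster is not observed. Two constraints are used to make the matrices $\beta_k$ parsimonious: few relevant predictors, and low rank. For $K=1$, their joint effect was determined by Bunea et al. [2] and She [13]. Devijver [5] extended the approach to mixtures, proving an oracle inequality for a criterion that selects $K$, the predictors and the ranks together.

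That inequality controls the conditional density, and it remains informative when $K$ grows almost as fast as $n$. A user, however, also reads the fitted matrices and their ranks. For how many clusters do these quantities still have a meaning?

For each fixed $K$, the model is identifiable under a continuous design [11], and rates for the parameters have been studied in [6], following work on location mixtures such as [10]. In bounded Gaussian location mixtures, the mixing law can be estimated uniformly in $K$ (Wu and Yang [14]). On the other hand, Masten [12] showed that an arbitrary joint law of random coefficients is not identified when several equations share a regressor. Indeed, the data determine the Fourier transform of that law only at rank-one frequencies, too few for the Cramér–Wold theorem [4]. These results do not say where the passage from one behavior to the other occurs, or what part the rank plays in it.

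In this article, we locate the passage. Put
$$m_n=\frac{\ln n}{\ln\ln n}.$$
If rank two is allowed, the law of the regression matrix can be estimated consistently and uniformly when $K\le(1-\delta)m_n$. When $K\ge(1+\delta)m_n$, one cannot even tell whether all the matrices have rank one or all have rank two. Thus a fixed accuracy requires $K^{(1+o(1))K}$ observations. In rank one, it requires a number of observations that does not depend on $K$.

The main difficulty is the upper bound. About $m_n$ moments can be estimated, so the usual identification of $K$ atoms from $2K-1$ moments cannot go beyond $K=m_n/2$. We use the geometry of the response space to show that $(1+\delta)K$ moments suffice. No separation between clusters and no lower bound on their proportions is assumed.

Section 2 describes the models and Section 3 states the threshold. Section 4 draws the consequences for rank selection, variable selection and density estimation. The proofs are in the Appendix.

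## 2. The model and the collection of models

### 2.1. Mixture of low-rank regression models

We observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^p$ and $Y=\beta X+\varepsilon$. The latent pair $(\beta,\Sigma)$ has law $G$ and is independent of $X$. Given $(X,\beta,\Sigma)$, the error $\varepsilon$ is $\mathcal N_q(0,\Sigma)$. The conditional density is
$$s_G(y|x)=\int\varphi(y\,|\,\beta x,\Sigma)\,dG(\beta,\Sigma),$$
where $\varphi$ denotes the Gaussian density. We write $\mu$ for the law of $\beta$. With $K$ clusters, $\mu=\sum_k\pi_k\delta_{\beta_k}$.

### 2.2. Framework and collection of models

Let $|\cdot|$ be the Euclidean or Frobenius norm, and let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. As in [5], the parameters are bounded. Let $\mathcal G_{(K,R)}$ be the set of laws $G$ supported on at most $K$ points and such that, almost surely:

- the columns of $\beta$ vanish outside an unknown nonrandom set $J$ with $|J|\le d$;
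- $\operatorname{rank}\beta\le R$ and $\sigma_1(\beta)\le A_\sigma$;
- $\Sigma$ is diagonal, with entries in $[a_\Sigma,A_\Sigma]\subset(0,\infty)$.

The value $K=\infty$ means that the support is unrestricted. The quantities $d,q,A_\sigma,a_\Sigma,A_\Sigma$ are fixed, and constants may depend on them. The number $p\ge d$ of predictors may grow with $n$, subject to $\ln(2p)\le n/(\ln n)^4$.

## 3. Estimation of the regression matrices

### 3.1. Wasserstein and Hellinger distances

We compare laws of $\beta$ by the Wasserstein distance $W_1$ associated with $|\cdot|$. This loss does not ask that nearby clusters be separated or that rare clusters be found. The minimax risk is
$$\mathcal W_n(K,R)=\inf_{\hat\mu}\ \sup_{G\in\mathcal G_{(K,R)}}\mathrm E\,W_1(\hat\mu,\mu).$$
For conditional densities we use
$$d_H^2(s,t)=\int_{[0,1]^p}\int_{\mathbb R^q}\bigl\{\sqrt{s(y|x)}-\sqrt{t(y|x)}\bigr\}^2dy\,dx .$$

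### 3.2. The threshold

**Theorem 3.1.** *Let $2\le R\le d\wedge q$ and $\delta\in(0,1)$, and let $K_n$ be a sequence of integers.*

*a) If $K_n\le(1-\delta)m_n$, then $\mathcal W_n(K_n,R)\to0$.*

*b) If $K_n\ge(1+\delta)m_n$, then $\liminf\mathcal W_n(K_n,R)\ge A_\sigma/4$. More precisely, there are two mixtures of $K_n$ equally weighted clusters, one with all ranks equal to one and the other with all ranks equal to two, for which the total variation distance between the laws of the sample tends to zero.*

The next result shows that the threshold is specific to ranks larger than one.

**Theorem 3.2.**

*a) On $\mathcal G_{(\infty,R)}$, with $R\le d\wedge q$, the density $s_G$ determines $\mu$ if and only if $R=1$.*

*b) There are constants $c,C>0$ such that, for large $n$, $\mathcal W_n(K,1)\le C/m_n$ for every $K\le\infty$, and $\mathcal W_n(K,1)\ge c/m_n$ for every $K\ge\lceil2m_n\rceil$.*

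The obstruction comes from Thales' circle. Identify $\mathbb R^2$ with $\mathbb C$ and define the real $2\times2$ matrices
$$\beta_\theta z=\frac{A_\sigma}2\,(z+e^{2i\theta}\bar z),\qquad \beta'_\theta z=\frac{A_\sigma}2\,(z+e^{2i\theta}z).\tag{1}$$
The first is $A_\sigma$ times the orthogonal projection onto the line of angle $\theta$. The second is $A_\sigma\cos\theta$ times a rotation. As $\theta$ runs through $[0,\pi)$, both $\beta_\theta z$ and $\beta'_\theta z$ travel at constant speed around the circle with diameter $[0,A_\sigma z]$. With $K$ equally spaced angles, the two sets of conditional means are regular $K$-gons in the same circle, and their first $K-1$ moments agree. Part a) of Theorem 3.1 says that, to first order, no configuration in any fixed dimension hides the matrices with fewer clusters.

**Remark 1.** The estimator for part a) can be run with $K=\lfloor(1-\delta)m_n\rfloor$ and $R=d\wedge q$, so it needs neither the true number of clusters nor the ranks. Its analysis only uses that $(\beta,\varepsilon)$ is independent of $X$ and that $\varepsilon$ is sub-Gaussian. Intercepts and full covariance matrices are therefore allowed. The lower bounds in both theorems hold for every design in $[0,1]^p$, even when $J$ and $\Sigma$ are known.

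## 4. Joint rank and variable selection

### 4.1. Selection of the ranks and of the predictors

**Corollary 4.1.** *Fix $1\le r<d\wedge q$, $0<\tau\le A_\sigma/2$ and $\delta\in(0,1)$.*

*a) Within $\mathcal G_{(K_n,d\wedge q)}$, consider testing the hypothesis that all ranks are at most $r$ against $\sum_k\pi_k\sigma_{r+1}(\beta_k)\ge\tau$. The minimax sum of the two error probabilities tends to $0$ if $K_n\le(1-\delta)m_n$, and to $1$ if $K_n\ge(1+\delta)m_n$.*

*b) There is a data-driven set of $d$ predictors which, with probability tending to one uniformly over $\mathcal G_{(\infty,d\wedge q)}$, contains every $j$ with $\int|\beta e_j|^2d\mu\ge\tau$.*

The two forms of parsimony therefore behave differently. Predictors can be selected whatever the number of clusters. Ranks cannot be selected beyond $m_n$ clusters, by the Lasso-Rank procedure of [5] or by any other method.

### 4.2. Estimation of the conditional density

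In [5], a cluster of rank $R$ contributes $R(p+q-R)$ regression parameters to the penalty. When the number of clusters is unrestricted, only the rank-one count $p+q-1$ survives.

**Theorem 4.2.** *Suppose that $p=d$ and $a_\Sigma=A_\Sigma$. For every $R\ge1$,*
$$\inf_{\hat s}\ \sup_{G\in\mathcal G_{(\infty,R)}}\mathrm E\,d_H^2(\hat s,s_G)=\frac{1+o(1)}{4\,(p+q-1)\,(p-1)!\,(q-1)!}\ \frac{m_n^{\,p+q-1}}{n}.$$

The rank constraint does not even improve the constant. For univariate location mixtures with bounded support, the order $m_n/n$ was recently established by Chen and Wu [3]. Theorem 4.2 also shows that the density can be estimated at an almost parametric rate in a model where the ranks are not identifiable. An oracle inequality for the density thus cannot, by itself, certify the selected ranks.

## Appendix

Part A proves a general stability theorem for moments. Parts B and C deduce the upper and lower bounds of Theorems 3.1 and 3.2 and Corollary 4.1. Part D proves Theorem 4.2.

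For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. We use two standard facts on a fixed cube.

- **(P1)** A $\Lambda$-Lipschitz function is uniformly within $C\Lambda/k$ of a polynomial of degree at most $k$ (Jackson's theorem).
- **(P2)** For polynomials of degree at most $k$, the norm $\|P\|$ and the $L^1$, $L^2$ and $L^\infty$ norms are equivalent up to factors $C^k$.

Let $\nu$ be a compactly supported signed measure on $q\times d$ matrices. For multi-indices $\alpha,\gamma$ of the same order $|\alpha|=|\gamma|$, let $c_{\gamma\alpha}(\nu)$ be the coefficient of $x^\alpha$ in $\int(\beta x)^\gamma d\nu(\beta)$. These are the observable moments. Put
$$\Delta_m(\nu)=\max_{|\alpha|=|\gamma|\le m}|c_{\gamma\alpha}(\nu)|.$$
For each $x$ and each polynomial $P$ of degree at most $m$ on $\mathbb R^q$,
$$\Bigl|\int P(\beta x)\,d\nu\Bigr|\le\Bigl(1\vee\sum_j|x_j|\Bigr)^m\|P\|\,\Delta_m(\nu).\tag{2}$$

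### A. A general stability theorem

**Theorem A.** *Let $\delta\in(0,1)$ and let $\mathcal B$ be a compact set of $q\times d$ matrices. For $m$ in an infinite set of integers, let $\nu_m$ be a signed measure on $\mathcal B$, of total variation at most $2$, supported on at most $(2-\delta)m$ points. If $\Delta_m(\nu_m)^{1/m}\to0$, then $\nu_m\to0$ weakly.*

Behind this statement is a classical fact of Cayley–Bacharach type [8]: at most $2m+1$ points of the plane impose independent conditions on polynomials of degree $m$, unless $m+2$ of them are collinear. We need a substitute that tolerates nearly coincident and nearly collinear points. Random projections have also been used to compare atomic measures in [7].

#### A.1. Three lemmas

Call a *flat* either an affine line of matrices whose direction has rank at least two, or a set $\beta_0+\{uv^\top:v\in\mathbb R^d\}$ with $u\ne0$. Two distinct matrices lie in exactly one flat, of the first or second kind according to the rank of their difference.

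Let $U\in\mathbb R^{2\times q}$ and $x\in\mathbb R^d$ have independent standard Gaussian entries, and put $\omega(\beta)=U\beta x\in\mathbb R^2$.

**Lemma A.** *For $D\neq0$, $\mathrm P\{|\omega(D)|\le t\}\le Ct/|D|$. The image of a given flat is almost surely a line. A given matrix outside the flat is almost surely mapped outside this line.*

*Proof.* The variable $|\omega(D)|$ has the law of $|Dx|\,|g|$, with an independent $g\sim\mathcal N_2(0,I)$. Moreover $|Dx|\ge\sigma_1(D)|\xi|$ for a standard normal $\xi$, and $\mathrm E|g|^{-1}<\infty$. This gives the first claim. The second is immediate.

For the third, let $D\ne0$ be a direction of the flat, and let $D'$ be the difference between the given matrix and a point of the flat. It suffices to show that $Dx$ and $D'x$ are linearly independent almost surely. If not, they are dependent for every $x$, since dependence is a polynomial condition.

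If $D=uv^\top$, it follows that the range of $D'$ lies in $\mathbb Ru$. If $\operatorname{rank}D\ge2$, write $D'x=\lambda(x)Dx$ for $x\notin\ker D$. Whenever $Dx$ and $Dy$ are independent, $\lambda(x)=\lambda(x+y)=\lambda(y)$. Hence $\lambda$ is constant and $D'\in\mathbb RD$. In both cases the given matrix lies in the flat, a contradiction. ∎

**Lemma B.** *If a signed measure $\nu$ on $\mathcal B$ is carried by finitely many flats and $\Delta_m(\nu)=0$ for all $m$, then $\nu=0$.*

*Proof.* By (2) and the Weierstrass theorem, the image of $\nu$ under every $\omega$ is zero. Let $\mathcal F_1,\dots,\mathcal F_I$ be the distinct flats. By Lemma A and Fubini's theorem, almost every $\omega$ has three properties:

- it is injective on the atoms of $\nu$;
- it maps the nonatomic part of $|\nu|$ to a nonatomic measure;
- it maps the $\mathcal F_i$ to distinct lines.

The first two show that $\nu$ has no atoms. Hence $\nu$ is the sum of its restrictions $\nu^i$ to the flats. Their images are mutually singular, so each image is zero.

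Consequently $\int e^{iu^\top\beta x}d\nu^i=0$ for almost all $(u,x)$, and by continuity for all $(u,x)$. Every affine function on a flat has the form $u^\top\beta x+\text{constant}$. The Fourier transform of $\nu^i$ therefore vanishes. ∎

Call four points of the plane a *$\tau$-good quadruple* if any three of them span a triangle of area greater than $\tau$.

**Lemma C.** *Fix a square $\mathcal Q\subset\mathbb R^2$ and $\tau>0$. Let $Z\subset\mathcal Q$ consist of $a$ $\tau$-good quadruples and $b$ further points. Every polynomial $P$ of degree $k$ agrees on $Z$ with a polynomial $\tilde P$ such that*
$$\deg\tilde P\le2a+b,\qquad\|\tilde P\|\le C^{k+a+b}\|P\|,$$
*where $C$ depends only on $\mathcal Q$ and $\tau$.*

*Proof.* Regard each quadruple and each further point as a group. To each group we attach two polynomials $g,g'$ of degree $e$ that vanish on it.

For a single point $z^0$, take $e=1$, $g=z_1-z_1^0$ and $g'=z_2-z^0_2$. For a quadruple $z^1,\dots,z^4$, put $\ell_{ij}(z)=\det(z^j-z^i,z-z^i)$ and take $e=2$, $g=\ell_{12}\ell_{34}$ and $g'=\ell_{13}\ell_{24}$. Each line of $g$ shares a point of the quadruple with each line of $g'$, and no three points are collinear. So no such pair of lines is parallel, and the leading forms of $g$ and $g'$ are coprime. Their Sylvester matrix is invertible, with a uniformly bounded inverse by compactness.

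In both cases, then, every monomial of degree $2e-1$ can be written as
$$\ell g+\ell'g'+r,\qquad \deg\ell,\ \deg\ell'\le e-1,\quad\deg r\le2e-2,\tag{3}$$
with $\|\ell\|,\|\ell'\|,\|r\|\le C_0$ for some $C_0=C_0(\mathcal Q,\tau)\ge1$.

Let $\rho=3C_0$ and $\|P\|_\rho=\sum_\gamma|P_\gamma|\rho^{|\gamma|}$. Multiplying (3) by a monomial expresses any monomial of degree $k\ge2e-1$ through two quotients and a remainder. Each has degree at most $k-1$, and hence $\rho$-norm at most $\rho^k/3$. By induction on the degree, every $P$ can be written as
$$P=gP_1+g'P_2+r,\qquad\deg r\le 2e-2\le e,\qquad\|P_1\|_\rho+\|P_2\|_\rho+\|r\|_\rho\le\|P\|_\rho .$$

Divide $P$ in this way using the first group, then divide the two quotients using the second group, and so on. At the end, each remaining quotient is multiplied by one polynomial from every group, so these terms vanish on $Z$. Let $\tilde P$ be the sum of the other terms.

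Each term of $\tilde P$ is a remainder for some group, multiplied by one polynomial from every earlier group. Its degree is thus at most $2a+b$. The $\rho$-norms of all the remainders sum to at most $\|P\|_\rho\le\rho^k\|P\|$. Since $\|\cdot\|_\rho$ is submultiplicative, the bound follows. ∎

#### A.2. Proof of Theorem A

Let $\kappa_m$ be $1/m$ times the counting measure on the atoms of $\nu_m$. Passing to a subsequence, assume that $\nu_m\to\nu$ and $\kappa_m\to\kappa$ weakly. All observable moments of $\nu$ vanish. By Lemma B, it suffices to show that $\nu$ is carried by finitely many flats. Put $\eta=\delta/8$.

*Step 1: Choice of the flats.* Choose a nonempty countable family of flats $\mathcal F_1,\mathcal F_2,\dots$ whose union has maximal $\kappa$-measure. The restriction $\kappa^0$ of $\kappa$ to the complement of this union gives mass zero to every flat, and in particular has no atoms. Fix $I\ge1$ such that
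$$\kappa\Bigl(\bigcup_i\mathcal F_i\setminus\bigcup_{i\le I}\mathcal F_i\Bigr)\le\eta .$$

*Step 2: Choice of the projection.* By Lemma A and Fubini's theorem, almost every $\omega$ maps the $\mathcal F_i$ to lines and maps $(\kappa^0)^{\otimes3}$-almost every triple to a noncollinear triple.

For $l\ge1$, put $\epsilon_l=2^{-l}$ and $r_{m,l}=\epsilon_l^3/m$. Call an atom $\beta$ of $\nu_m$ *$l$-crowded* if some atom $\beta'$ satisfies
$$|\beta-\beta'|>\epsilon_l\qquad\text{and}\qquad|\omega(\beta)-\omega(\beta')|\le r_{m,l}.$$
Let $v_{m,l}$ be the $|\nu_m|$-mass of the $l$-crowded atoms. There are at most $2m$ atoms, so Lemma A gives $\mathrm E\,v_{m,l}\le C\epsilon_l^2$. Hence $\sum_lv_{m,l}/\epsilon_l$ has bounded expectation. By Fatou's lemma, for almost every $\omega$ there is a subsequence along which
$$v_{m,l}\le C_\omega\,\epsilon_l\qquad\text{for all }l.\tag{4}$$

Fix an $\omega$ with all these properties, and pass to that subsequence. In Steps 3–5, constants may depend on $\omega$, and a bar denotes the image of a measure under $\omega$. Let $\mathcal Q$ be a square containing $\omega(\mathcal B)$. Let $w$ be the product of the squared equations of the lines $\omega(\mathcal F_i)$, $i\le I$, scaled so that $0\le w\le1$ on $\mathcal Q$.

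*Step 3: Grouping the atoms.* Let $t_m\to0$ slowly enough that the restriction of $\bar\kappa_m$ to $\{w>t_m\}$ converges to the restriction of $\bar\kappa$ to $\{w>0\}$. By Step 1, this limit is at most $\bar\kappa^0$ plus a measure of mass at most $\eta$.

By Step 2, we can choose $\tau>0$ so that the quadruples which are not $\tau$-good have $(\bar\kappa^0)^{\otimes4}$-measure at most $\eta^4$. Among the projected atoms in $\{w>t_m\}$, counted with multiplicity, take a maximal family of disjoint $\tau$-good quadruples. Let $a$ be their number and $b$ the number of points left over.

We claim that $b\le(2\eta+o(1))m$. Let $\lambda$ be any weak limit point of $1/m$ times the counting measure on the leftover points. The set of good quadruples is open, so it has $\lambda^{\otimes4}$-measure zero by maximality. The minimum of the measures $\lambda$ and $\bar\kappa^0$ therefore has mass at most $\eta$. It follows that $\lambda$ has mass at most $2\eta$, as claimed.

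Put $j=\lceil\eta m/(2I)\rceil$. Since $4a+b\le(2-\delta)m$, for large $m$ we have
$$2a+b+\deg w^j\le\{1-\delta/2+2\eta+o(1)\}\,m\le m.\tag{5}$$

*Step 4: Passage to higher degrees.* We show that, for any polynomials $P_m$ on $\mathbb R^2$ with $\deg P_m=O(m)$ and $\|P_m\|=e^{O(m)}$,
$$\int P_m\,w^j\,d\bar\nu_m\to0.\tag{6}$$
Lemma C provides $\tilde P_m$, of degree at most $2a+b$ and norm $e^{O(m)}$, which agrees with $P_m$ at the projected atoms in $\{w>t_m\}$. At the other atoms, $w^j\le t_m^j$. By (5) and (2), the integral in (6) is therefore bounded in absolute value by
$$e^{O(m)}\{\Delta_m(\nu_m)+t_m^j\}.$$
Both terms in braces decay faster than any exponential in $m$. This proves (6).

*Step 5: Test functions.* Let $f$ be a $1$-Lipschitz function on matrices, with $|f|\le1$ and compact support in $\{w\circ\omega>0\}$. Choose $w_0\in(0,1)$ such that $w\circ\omega\ge w_0$ on this support. With $M=\lceil2j/w_0\rceil$, set
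$$\chi_m=\sum_{i=j}^M\binom Mi w^i(1-w)^{M-i}.$$
This is a binomial tail probability. It lies in $[0,1]$ on $\mathcal Q$, and tends to one uniformly on $\mathcal Q\cap\{w\ge w_0\}$. Moreover, $\chi_m/w^j$ is a polynomial of degree $O(m)$ and norm $e^{O(m)}$.

Fix $l$, and define on the plane
$$g_m(z)=(-1)\vee\max_\beta\Bigl\{f(\beta)-\frac{2|z-\omega(\beta)|}{r_{m,l}}\Bigr\},$$
where $\beta$ ranges over the atoms of $\nu_m$. Then $|g_m|\le1$, and $g_m$ is $O(m)$-Lipschitz. At every atom $\beta$ that is not $l$-crowded,
$$f(\beta)\le g_m(\omega(\beta))\le f(\beta)+\epsilon_l .$$

By (P1) and (P2), there is a polynomial $P_m$ of degree $O(m)$ and norm $e^{O(m)}$ within $\epsilon_l$ of $g_m$ on $\mathcal Q$. By (6), $\int P_m\chi_m\,d\bar\nu_m\to0$. Using (4), we obtain
$$\Bigl|\int f\,d\nu\Bigr|=\lim_m\Bigl|\int f\cdot(\chi_m\circ\omega)\,d\nu_m\Bigr|\le4\epsilon_l+2C_\omega\epsilon_l .$$
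Letting $l\to\infty$ gives $\int f\,d\nu=0$.

*Step 6: Conclusion.* We have shown that, for almost every $\omega$, the measure $|\nu|$ is carried by
$$\Bigl\{\beta:\ \omega(\beta)\in\bigcup_{i\le I}\omega(\mathcal F_i)\Bigr\}.$$
The flats and the integer $I$ do not depend on $\omega$. By Lemma A, a fixed matrix outside $\bigcup_{i\le I}\mathcal F_i$ belongs to this set with probability zero. Fubini's theorem shows that $\nu$ is carried by $\bigcup_{i\le I}\mathcal F_i$, and Lemma B gives $\nu=0$. ∎

### B. Upper bounds

#### B.1. The estimator

Following Beran and Hall [1], we recover moments of the coefficients from powers of the response. For a set $J'$ of $d$ predictors, let $\mu_{J'}$ be the law of $\beta$ after the columns outside $J'$ are set to zero. We identify such matrices with $q\times d$ matrices.

**Lemma D.** *For all $K\le\infty$ and $R,m\ge1$, there are a data-driven set $\hat J$ of $d$ predictors and an estimator $\hat\mu$ with the following properties. The law $\hat\mu$ satisfies the constraints of $\mathcal G_{(K,R)}$ on the matrices, with relevant columns in $\hat J$. Uniformly over $\mathcal G_{(K,R)}$,*
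$$\mathrm E\sum_{j\notin\hat J}\int|\beta e_j|^2d\mu\le C\sqrt{\frac{\ln(2p)}n},\qquad \mathrm E\,\Delta_m(\hat\mu-\mu_{\hat J})\le\frac{(Cm)^{m/2}}{\sqrt n}.$$
*In particular, $\mathrm E\,W_1(\mu,\mu_{\hat J})\le C/\ln n$.*

*Proof.* Let $L_k$ be the Legendre polynomial of degree $k$ on $[0,1]$, normalized by $\int_0^1t^kL_k(t)\,dt=1$. It is orthogonal to lower powers, and
$$|L_k|\le(2k+1)\binom{2k}k\le12^k .$$

First, $\mathrm E\{|Y|^2L_2(X_j)\}=\int|\beta e_j|^2d\mu$. Estimate these $p$ numbers by empirical means on the first half of the sample. The summands are uniformly sub-exponential, so the expected maximal error is at most $C\sqrt{\ln(2p)/n}$.

Let $\hat J$ index the $d$ largest estimates. If a relevant predictor is omitted, then some irrelevant predictor has an estimate at least as large. The true value for the omitted predictor is then at most twice the maximal error. This proves the first bound. The bound on $W_1$ follows from Jensen's inequality and the condition on $p$.

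Next, $\mathrm E(Y^\gamma|X=x)$ is a polynomial in $x$ of degree at most $|\gamma|$. Its homogeneous part of degree $|\gamma|$ is $\int(\beta x)^\gamma d\mu$. Hence, for $\alpha$ supported in a set $J'$ of $d$ predictors and $|\alpha|=|\gamma|$,
$$\mathrm E\Bigl\{Y^\gamma\prod_jL_{\alpha_j}(X_j)\Bigr\}=c_{\gamma\alpha}(\mu_{J'}).\tag{7}$$
Take $J'=\hat J$, and estimate these numbers for $|\gamma|\le m$ on the second half of the sample. There are at most $C^m$ of them, and each estimate has variance at most $(Cm)^m/n$.

Let $\hat\mu$ minimize the maximal deviation from these estimates over the compact set of admissible laws with relevant columns in $\hat J$. That set contains $\mu_{\hat J}$, so $\Delta_m(\hat\mu-\mu_{\hat J})$ is at most twice the maximal estimation error. ∎

We shall often use the following consequence of Stirling's formula. If $m\sim\theta m_n$ for a fixed $\theta>0$, then
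$$C^m=n^{o(1)},\qquad m!=n^{\theta+o(1)},\qquad m^m=n^{\theta+o(1)}.\tag{8}$$

#### B.2. Proof of Theorem 3.1 a)

Take $m=\lfloor(1-\delta/2)m_n\rfloor$. By Lemma D and (8), with probability tending to one uniformly in $G$,
$$\Delta_m(\hat\mu-\mu_{\hat J})\le n^{-\delta/8}.$$
The $m$th root of the right side tends to zero. For large $n$, the measure $\hat\mu-\mu_{\hat J}$ is supported on at most $2K_n\le(2-\delta)m$ points.

By Theorem A, the supremum of $W_1$ over all pairs of admissible laws satisfying these two bounds tends to zero. Otherwise a sequence of such pairs would contradict that theorem, since weak convergence on a compact set implies convergence in $W_1$. The loss is bounded, and $\mathrm E\,W_1(\mu,\mu_{\hat J})\to0$. The result follows. ∎

The positive statement of Corollary 4.1 a) follows because $\sigma_{r+1}$ is $1$-Lipschitz: reject when $\int\sigma_{r+1}d\hat\mu\ge\tau/2$. Part b) follows from the first bound of Lemma D and Markov's inequality.

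#### B.3. Rank one

If $\beta=uv^\top$, every monomial of degree $k$ in the entries of $\beta$ equals $u^\gamma v^\alpha$ for some $|\alpha|=|\gamma|=k$. For a signed measure $\nu$ carried by such matrices,
$$c_{\gamma\alpha}(\nu)=\frac{k!}{\alpha!}\int u^\gamma v^\alpha\,d\nu.\tag{9}$$
Thus all moments are observable. Together with (7), this proves identifiability for $R=1$.

By (9), (P1), (P2) and Kantorovich duality, two admissible laws with $R=1$ and the same $d$ columns satisfy
$$W_1(\mu,\mu')\le C/m+C^m\Delta_m(\mu-\mu').$$
Lemma D with $K=\infty$ and $m=\lfloor m_n/2\rfloor$ now gives the upper bound of Theorem 3.2 b). ∎

### C. Lower bounds

The next lemma is the usual moment matching bound; see, for example, [14].

**Lemma E.** *Let $G,G'\in\mathcal G_{(\infty,R)}$ both have $\Sigma=a_\Sigma I$. Suppose that, for every $x$, the two laws of $\beta x$ have the same moments up to order $K-1\ge1$. Then the total variation distance between the laws of the sample is at most $(nC^K/K!)^{1/2}$.*

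*Proof.* Fix $x\in[0,1]^p$. Rescale so that $\Sigma=I$, and center at the common mean of $\beta x$. The two mixing laws then lie in a ball of fixed radius $A$.

Write $\varphi$ for the standard Gaussian density. Jensen's inequality gives $s_G\ge e^{-A^2/2}\varphi$. Expanding in Hermite polynomials,
$$\int(\sqrt{s_G}-\sqrt{s_{G'}})^2dy\le e^{A^2/2}\int\frac{(s_G-s_{G'})^2}\varphi\,dy\le4e^{A^2/2}\sum_{k\ge K}\frac{A^{2k}}{k!}\le\frac{C^K}{K!}.$$
The squared Hellinger distance is subadditive over independent observations and dominates the squared total variation distance. ∎

*Proof of Theorem 3.1 b) and of the negative statement of Corollary 4.1 a).* Write $K=K_n$. Place the matrices (1) in a $2\times2$ block, with zeros elsewhere, and take $\Sigma=a_\Sigma I$. Let $\mu$ and $\mu'$ be the laws of $\beta_\theta$ and $\beta'_\theta$ when $\theta$ is uniform on
$$\{\pi(k+1/4)/K:\ 0\le k<K\}.$$
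None of these angles has zero cosine, so the ranks are exactly one and two.

A polynomial of degree less than $K$ has the same average over a regular $K$-gon as over its circumscribed circle. Lemma E therefore applies. By (8), $nC^K/K!\to0$ whenever $K\ge(1+\delta)m_n$.

Since $\sigma_2$ is $1$-Lipschitz and vanishes $\mu$-almost surely,
$$W_1(\mu,\mu')\ge\int\sigma_2\,d\mu'=A_\sigma\,\mathrm E|\cos\theta|\ge A_\sigma\,\mathrm E\cos^2\theta=A_\sigma/2 .$$
Le Cam's two-point inequality gives Theorem 3.1 b). For the corollary, append the fixed diagonal block $A_\sigma I_{r-1}$ to all the matrices. ∎

*End of the proof of Theorem 3.2.* If $\theta$ is uniform on $[0,\pi)$, the two families in (1) give the same conditional density and different laws of $\beta$. This completes a).

For b), put $K=\lceil2m_n\rceil$ and $\beta=A_\sigma\cos\theta\,e_1e_1^\top$. Let $\theta$ be uniform on the even multiples of $\pi/K$ modulo $2\pi$, or on the odd multiples. The two laws have the same moments up to order $K-1$, so the total variation distance between the samples tends to zero. A fixed proportion of the atoms of either law lie at distance at least $c/K$ from the support of the other. Their $W_1$ distance is thus at least $c'/K$, and the two-point inequality concludes the proof. ∎

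### D. Proof of Theorem 4.2

Rescale so that $\Sigma=I$. Let $\|\cdot\|_r$ be the $L^r$ norm for $d\lambda=\varphi(y)\,dx\,dy$ on $[0,1]^p\times\mathbb R^q$, with $\varphi$ the standard Gaussian density. An observation has density $g_\mu$ with respect to $\lambda$, where
$$g_\mu=\int e^{y^\top\beta x-|\beta x|^2/2}d\mu=\sum_{k\ge0}\ \sum_{|\alpha|=|\gamma|=k}c_{\gamma\alpha}(\mu)\,x^\alpha\frac{H_\gamma(y)}{\gamma!}$$
and the $H_\gamma$ are the Hermite polynomials. Both $g_\mu$ and $1/g_\mu$ are at most $e^{C(1+|y|)}$, so all their $L^r$ norms are bounded uniformly in $\mu$.

Let $\mathcal H_m$ be the span of the functions $x^\alpha H_\gamma(y)$ with $|\alpha|=|\gamma|\le m$. Its dimension is
$$D_m=\sum_{k=0}^m\binom{k+p-1}k\binom{k+q-1}k\sim\frac{m^{p+q-1}}{(p+q-1)(p-1)!\,(q-1)!}.$$

Define $g_\nu$ in the same way for a signed measure $\nu$ on the admissible matrices, of total variation $V$. Let $g_\nu^{[m]}$ be its truncation to $k\le m$. Gaussian hypercontractivity and (P2) give, for each fixed $r\ge2$,
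$$\|P\|_r\le C_r^m\|P\|_2\quad(P\in\mathcal H_m),\qquad\|g_\nu-g_\nu^{[m]}\|_r\le\frac{C_r^m\,V}{\sqrt{m!}}.\tag{10}$$

We use one further observation. Suppose that $\|h\|_4\le n^{o(1)}\|h\|_2$. The Cauchy–Schwarz inequality gives $\|h\|_2^4\le\int h^2/g_\mu\,d\lambda\cdot\int h^2g_\mu\,d\lambda$, and hence
$$\|h\|_2^2\le n^{o(1)}\int h^2/g_\mu\,d\lambda.\tag{11}$$
Fix $\delta\in(0,1)$. All bounds below are uniform in $\mu$.

#### D.1. Upper bound for arbitrary rank

Write $g=g_\mu$. Apply Lemma D to the first $\lceil\delta n\rceil$ observations, with $K=\infty$ and $\lfloor m_n/2\rfloor$ moments. By (8) and (10), the resulting mixture density $\tilde g$ satisfies
$$\mathrm E\|\tilde g-g\|_2\le n^{-1/4+o(1)}.$$

Now put $m=\lceil(1+\delta)m_n\rceil$. Let $(\psi_a)$ be an orthonormal basis of $\mathcal H_m$ in $L^2(\lambda/\tilde g)$. By (10) and (11), $\|\psi_a\|_r\le n^{o(1)}$ for each fixed $r$. Using the remaining $n_1$ observations, define
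$$\hat g=\sum_a\psi_a\cdot\frac1{n_1}\sum_i\frac{\psi_a(X_i,Y_i)}{\tilde g(X_i,Y_i)} .$$

Given $\tilde g$, the mean of $\hat g$ is the orthogonal projection of $g$ onto $\mathcal H_m$ in $L^2(\lambda/\tilde g)$. By (10), the bias is at most $n^{-(1+\delta)/2+o(1)}$ in each fixed $L^r$ norm. The summands have fourth moments at most $n^{o(1)}$, and $D_m=n^{o(1)}$. Thus
$$\mathrm E\bigl(\|\hat g-g\|_r^4\,\big|\,\tilde g\bigr)\le n^{-2+o(1)}.\tag{12}$$

The sum of the conditional variances of the coefficients is at most
$$\frac1{n_1}\sum_a\int\frac{\psi_a^2\,g}{\tilde g^2}\,d\lambda\le\frac{D_m+n^{o(1)}\|g-\tilde g\|_2}{n_1}.$$
By (12) and Hölder's inequality, replacing the weight $1/\tilde g$ by $1/g$ changes the risk by at most $n^{-5/4+o(1)}$. Therefore
$$\mathrm E\int\frac{(\hat g-g)^2}g\,d\lambda\le\frac{D_m}{n_1}+o(1/n).$$

Let $\hat s(\cdot|x)$ be $\hat g_+(x,\cdot)\varphi$ normalized to a density, or $\varphi$ if that function vanishes. For all real $v$,
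$$\{\sqrt{(1+v)_+}-1\}^2\le\min\{v^2,\ v^2/4+C|v|^3\}.$$
Also, if a vector is at distance $t$ from a unit vector, its normalization is at squared distance at most $t^2+16t^3$ from that vector. Applying these facts for each $x$, with $v=\hat g/g-1$, gives
$$d_H^2(\hat s,s_G)\le\frac14\int\frac{(\hat g-g)^2}g\,d\lambda+C\int\frac{|\hat g-g|^3}{g^2}\,d\lambda .$$
By (12), the last term has expectation at most $n^{-3/2+o(1)}$. The risk is thus at most $\{1+o(1)\}D_m/(4n_1)$. Let $\delta\to0$.

#### D.2. Lower bound in rank one

Put $m=\lfloor(1-\delta)m_n\rfloor$. Let $(u,v)$ be uniform on a fixed cube of $\mathbb R^q\times\mathbb R^p$ on which $|u||v|\le A_\sigma$, and let $g_0$ be the density corresponding to $\beta=uv^\top$. Let $\mathcal V$ be the space of mean-zero linear combinations of the monomials $u^\gamma v^\alpha$ with $|\alpha|=|\gamma|\le m$. It has dimension $D_m-1$.

For $Q\in\mathcal V$, let $\nu_Q$ be the image under $(u,v)\mapsto uv^\top$ of the signed measure with density $Q$ with respect to the uniform law. Put $h_Q=g_{\nu_Q}$. By (9), $\mathrm E\,Q^2\le\|Q\|\,\Delta_m(\nu_Q)$. Together with (P2) and the orthogonality of Hermite polynomials, this yields
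$$\|Q\|_\infty\le C^m\Delta_m(\nu_Q)\le C_1^m\sqrt{m!}\,\|h_Q\|_2 .\tag{13}$$
In particular, $Q\mapsto h_Q$ is injective. Combining (13) with (10) gives $\|h_Q\|_4\le n^{o(1)}\|h_Q\|_2$, so (11) applies to $h_Q$.

Choose a basis $(Q_a)$ of $\mathcal V$ such that the functions $h_a=h_{Q_a}$ are orthonormal in $L^2(\lambda/g_0)$. By (8), (11) and (13),
$$\|Q_a\|_\infty\le n^{(1-\delta)/2+o(1)}.$$

Let $\epsilon=n^{-1/2+\delta/4}$ and $\theta\in[-\epsilon,\epsilon]^{D_m-1}$. Then $\|\sum_a\theta_aQ_a\|_\infty\le\eta_n$ for a sequence $\eta_n\to0$. Hence $g_\theta=g_0+\sum_a\theta_ah_a$ is the density of a rank-one mixture, and $|g_\theta/g_0-1|\le\eta_n$ everywhere.

The Fisher information of one observation for $\theta_a$ is at most $1/(1-\eta_n)$. Give the coordinates of $\theta$ independent cosine-squared priors on $[-\epsilon,\epsilon]$. The van Trees inequality [9] shows that every estimator of $\theta_a$ has Bayes squared error at least
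$$\Bigl(\frac n{1-\eta_n}+\frac{\pi^2}{\epsilon^2}\Bigr)^{-1}=\frac{1-o(1)}n .$$

Given any estimator $\hat s$, let $\hat g$ be $\hat s/\varphi$ truncated pointwise to $[(1-\eta_n)g_0,(1+\eta_n)g_0]$. This truncation does not increase the Hellinger loss. Put $\hat\theta_a=\int(\hat g-g_0)h_a/g_0\,d\lambda$. Bessel's inequality gives
$$d_H^2(\hat s,g_\theta\varphi)\ge\frac1{4(1+\eta_n)}\int\frac{(\hat g-g_\theta)^2}{g_0}\,d\lambda\ge\frac1{4(1+\eta_n)}\sum_a(\hat\theta_a-\theta_a)^2 .$$
The minimax risk over $\mathcal G_{(\infty,1)}$ is therefore at least $\{1-o(1)\}(D_m-1)/(4n)$. Letting $\delta\to0$ matches the upper bound, which holds for every $R$. ∎
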